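# The Off-Policy Policy Gradient Theorem from Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

The off-policy policy gradient theorem expresses the gradient of the weighted-excursions objective through emphatic weightings. Its existing proofs have two parts. One is a calculation, and the other is a regularity argument showing that the value function or the state weighting depends continuously or differentiably on the policy. In this work, we give a proof that has no second part. We write down an upper and a lower bound on the value of a perturbed policy, and check each with one Bellman backup, as in policy improvement. The bounds give both the existence of the gradient and its formula. The same few lines cover finite and continuous states and actions under transition-based discounting. They also yield the deterministic and entropy-regularized theorems.

## 1. Introduction

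Policy gradient methods adjust the parameters of a policy in the direction that increases expected return (Williams, 1992). The policy gradient theorem makes this direction computable, by writing it as a weighted sum of per-state terms (Sutton et al., 1999; Marbach and Tsitsiklis, 2001). For off-policy learning, Degris et al. (2012) weighted these terms by the state distribution of the behaviour policy, which in general does not give the gradient. Imani et al. (2018) showed that the correct weights are the emphatic weightings of Sutton et al. (2016). Graves et al. (2023, Theorem 2) give the general statement, for the weighted-excursions objective on finite or continuous spaces.

Their proof differentiates the Bellman equation and solves for the gradient of the value function, whose existence is taken as given. The shortest alternative we know starts from the performance difference identity (Kakade and Langford, 2002; Cao, 2007; Wu et al., 2022). Recent treatments of general spaces also take this route (Gupta and Mahajan, 2026; Vu et al., 2026). That identity involves the state weighting of the *perturbed* policy, so a complete proof must also show that this weighting converges as the perturbation vanishes.

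In this work, we show that no such regularity argument is needed. The only fact we use about the long-run behaviour of the perturbed policy is the one behind policy improvement (Howard, 1960): if a Bellman backup does not increase a function, then that function lies above the value function.

**Remark on Contributions:** The gradient formulas below are due to Imani et al. (2018) and Graves et al. (2023). This paper contributes a simpler proof.

1. We prove the theorem by one inequality, without first establishing continuity, differentiability or a locally uniform bound for the values or the weightings.
2. We obtain differentiability of the objective as a conclusion of that inequality.
3. We use one argument for the finite, continuous, deterministic and regularized cases, for which Graves et al. give separate derivations.

## 2. Problem Formulation

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, transition density $\mathrm P(s'|s,a)$, rewards $R_{t+1}=r(S_t,A_t,S_{t+1})$ and discounts $\gamma_{t+1}=\gamma(S_t,A_t,S_{t+1})\in[0,1]$. All functions are measurable, and integrals over discrete sets are sums. We write $|\cdot|$ for the Euclidean norm and $\|f\|=\sup_s|f(s)|$. Inequalities between functions hold at every state, and $o(\cdot)$ terms are uniform over states.

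The target policy $\pi(a|s;\theta)$ has parameters $\theta\in\mathbb R^n$, and $\nabla$ is the gradient in $\theta$. For bounded $f$, define the discounted transition operator and the Bellman operator by

$$
P_\theta f(s)=\mathbb E_\theta[\gamma_1 f(S_1)\mid S_0=s],\qquad
T_\theta f(s)=\mathbb E_\theta[R_1+\gamma_1 f(S_1)\mid S_0=s].
$$

The kernel of $P_\theta$ is $P_\theta(s,s')=\int\pi(a|s;\theta)\,\mathrm P(s'|s,a)\,\gamma(s,a,s')\,da$.

The value function is $v_\theta(s)=\mathbb E_\theta[R_1+\gamma_1R_2+\gamma_1\gamma_2R_3+\cdots\mid S_0=s]$, and the action values are $q_\theta(s,a)=\mathbb E[R_1+\gamma_1v_\theta(S_1)\mid S_0=s,A_0=a]$. Let $d_\mu$ be the state distribution of a fixed behaviour policy and let $i\ge0$ be an interest function. The weighted-excursions objective is

$$
J_\mu(\theta)=\int d_\mu(s)\,i(s)\,v_\theta(s)\,ds .
$$

We use the following conditions. Appendix A checks that they hold in the settings of Graves et al. (2023).

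**Assumption 1.** The reward function is bounded, and $d_\mu i$ is integrable.

**Assumption 2.** For each $\theta$, the expected discounted episode length $L_\theta=\sum_{t\ge0}P_\theta^t1$ is a bounded function of the state. The bound may depend on $\theta$.

**Assumption 3.** Each $\pi(a|s;\cdot)$ is differentiable. For each $\theta$, the integral $\int|\nabla\pi(a|s;\theta)|\,da$ is bounded in $s$, and

$$
\int\big|\pi(a|s;\theta+h)-\pi(a|s;\theta)-h^\top\nabla\pi(a|s;\theta)\big|\,da=o(|h|).
$$

Under these conditions $v_\theta$ and $q_\theta$ are bounded, and $T_\theta v_\theta=v_\theta$. The policy improvement principle says that, for any $\theta$ and any bounded $f$,

$$
T_\theta f\le f\ \Longrightarrow\ v_\theta\le f,
\qquad\qquad
T_\theta f\ge f\ \Longrightarrow\ v_\theta\ge f. \tag{1}
$$

To see this, note that $T_\theta$ preserves order, so either hypothesis also holds with $T_\theta^tf$ in place of $T_\theta f$. Now let $t\to\infty$. The difference $T_\theta^tf-v_\theta=P_\theta^t(f-v_\theta)$ tends to zero at every state, because $\sum_tP^t_\theta1$ converges.

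## 3. A Proof of the Policy Gradient Theorem using Policy Improvement

In this section, we prove the theorem and state its deterministic version. We then compare the argument with earlier proofs.

### 3.1 The Theorem and its Proof

**Definition 1 (Emphatic Weighting).** The emphatic weighting at $\theta$ is the integrable function $m\ge0$ satisfying

$$
m(s')=d_\mu(s')\,i(s')+\int m(s)\,P_\theta(s,s')\,ds .
$$

Iterating the recursion from zero gives a solution with total mass $\int d_\mu i\,L_\theta\,ds<\infty$. Multiplying the recursion by a bounded function $w$ and integrating gives

$$
\int d_\mu i\,w\,ds=\int m\,(w-P_\theta w)\,ds . \tag{2}
$$

The solution is unique by (2), since every bounded $f$ equals $w-P_\theta w$ for $w=\sum_tP_\theta^tf$.

The idea of the proof is that moving the parameters by $h$ should be worth about $h^\top g(s)$ on each visit to $s$, where $g(s)$ is the per-state gradient. We pay the old policy this amount as a bonus, together with a small surplus. The new policy cannot improve on the resulting values in one step, so by (1) it cannot improve on them at all.

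**Theorem 2 (Off-Policy Policy Gradient Theorem).** *Under Assumptions 1–3, with discrete or continuous states and actions, $J_\mu$ is differentiable and*

$$
\nabla J_\mu(\theta)=\int m(s)\,g(s)\,ds,
\qquad\text{where}\qquad
g(s)=\int\nabla\pi(a|s;\theta)\,q_\theta(s,a)\,da .
$$

**Proof.** Fix $\theta$. Since $T_{\theta+h}v_\theta(s)=\int\pi(a|s;\theta+h)\,q_\theta(s,a)\,da$, Assumption 3 shows that $g$ is bounded and that

$$
T_{\theta+h}v_\theta=v_\theta+h^\top g+o(|h|),
\qquad
\sup_{\|f\|\le1}\|P_{\theta+h}f-P_\theta f\|=o(1). \tag{3}
$$

The supremum here is at most $\sup_s\int|\pi(a|s;\theta+h)-\pi(a|s;\theta)|\,da$.

Fix $\varepsilon>0$. Let $w=\sum_tP_\theta^t(h^\top g+\varepsilon|h|)$ be the value of the bonus under the old policy. Then

$$
w=h^\top g+\varepsilon|h|+P_\theta w,\qquad \|w\|=O(|h|).
$$

Back up $v_\theta+w$ once under the new policy. By (3),

$$
\begin{aligned}
T_{\theta+h}(v_\theta+w)&=T_{\theta+h}v_\theta+P_{\theta+h}w\\
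&=v_\theta+h^\top g+P_\theta w+o(|h|)\\
&=v_\theta+w-\varepsilon|h|+o(|h|).
\end{aligned}
$$

For all small $h$ this is at most $v_\theta+w$, so (1) gives $v_{\theta+h}\le v_\theta+w$. Integrating against $d_\mu i$ and using (2),

$$
J_\mu(\theta+h)-J_\mu(\theta)\le h^\top\!\int m\,g\,ds+\varepsilon|h|\int m\,ds .
$$

With $-\varepsilon$ in place of $\varepsilon$, the same steps give the reverse inequality. As $\varepsilon>0$ was arbitrary, $J_\mu$ is differentiable at $\theta$ with gradient $\int m\,g\,ds$. ∎

The per-state gradient can equally be written in the likelihood-ratio form

$$
g(s)=\mathbb E_\theta\big[\nabla\log\pi(A|S;\theta)\,q_\theta(S,A)\mid S=s\big].
$$

Actions with $\pi(a|s;\theta)=0$ contribute to neither form, because a nonnegative differentiable function has zero gradient wherever it vanishes.

The policy parameterization enters the proof only through (3). The theorem for deterministic policies (Graves et al., 2023, Theorem 3) therefore requires only a check of (3), which we give in Appendix B.

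**Theorem 3 (Deterministic Policies).** *Let $\mathcal S\subset\mathbb R^k$ and $\mathcal A\subset\mathbb R$ be compact. Suppose that $\mathrm P$, $r$, $\gamma$ and their derivatives in $a$ are jointly continuous, as are the deterministic policy $\pi(s;\theta)$ and its gradient. Under Assumptions 1 and 2, $J_\mu$ is differentiable and*

$$
\nabla J_\mu(\theta)=\int m(s)\,\nabla\pi(s;\theta)\,
\frac{\partial q_\theta(s,a)}{\partial a}\bigg|_{a=\pi(s;\theta)}ds .
$$

### 3.2 Connection to Earlier Proofs

Earlier proofs also use a one-step expansion like (3) and a relation like (2). The difference lies in how they pass from one step to the whole future.

*Differentiating the Bellman equation.* Sutton et al. (1999) and Graves et al. (2023) derive $\nabla v_\theta=g+P_\theta\nabla v_\theta$ and solve it. This presupposes that $\nabla v_\theta$ exists. For finite spaces, its existence follows from Cramer's rule or the implicit function theorem (Lam et al., 2024, Appendix E), and our saving is smallest there. For continuous spaces, one needs an infinite-dimensional version of that fact, along with bounds that justify moving the derivative of $v_\theta$ through the state integrals.

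*Taking a limit of performance differences.* The proof of Wu et al. (2022), presented again by Wu (2025), starts from an identity that in our notation reads

$$
J_\mu(\theta+h)-J_\mu(\theta)=\int m_{\theta+h}\,\big(T_{\theta+h}v_\theta-v_\theta\big)\,ds ,
$$

where $m_{\theta+h}$ is the weighting of the new policy. One must then justify replacing $m_{\theta+h}$ by $m$. For a constant discount, this takes a continuity lemma such as that of Kerimkulov et al. (2022, Lemma A.4). When the discount can equal one, the bound $1/(1-\gamma)$ used in that lemma is unavailable, and the mass of $m_{\theta+h}$ must be controlled as well.

*Perturbing the inverse.* Rhee and Glynn (2017, Theorem 2.1) give a complete argument for general state spaces with state-dependent discounting. They bound $(I-P_{\theta+h})^{-1}$ locally, derive a resolvent identity, deduce continuity, and then differentiate. Their Theorem 3.1, which allows unbounded rewards, is the closest to our proof in its tools, since it also uses a comparison inequality. There, comparison supplies dominating functions, and the derivative comes from continuity of the values and dominated convergence. In our proof, the comparison itself gives the derivative.

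| Route | What it needs about the long run under nearby policies |
|---|---|
| Differentiating the Bellman equation | Differentiability of the values, with bounds on the derivative |
| Performance differences | The identity, and boundedness and convergence of the weightings |
| Perturbing the inverse | A local bound, the resolvent identity, and continuity of the inverse |
| Section 3.1 | The implication (1) |

The techniques we combine are classical. Implication (1) is the monotonicity argument of Howard (1960) and Denardo (1967). Proving differentiability of a value function by trapping it between two bounds is familiar from envelope theorems (Benveniste and Scheinkman, 1979; Clausen and Strub, 2020). Adding a first-order corrector and a small slack to obtain a strict supersolution is standard for partial differential equations (see, for example, Evans, 1989). To our knowledge, they have not previously been used in this way to prove a policy gradient theorem.

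### 3.3 Summary

We proved Theorem 2 by backing up $v_\theta+w$ once, where both terms are value functions of the old policy. The slack $\varepsilon|h|$ absorbs the error of that backup. Only the sign of the Bellman residual then matters, so we never need to estimate how errors accumulate under the new policy.

## 4. Incorporating Regularization

In this section, we apply the same proof to regularized objectives (Graves et al., 2023, Theorem 8 and Appendix D). Add $\tau\,\Omega(s;\theta)$ to the reward received on leaving $s$. Let $\tilde v_\theta$ and $\tilde J_\mu$ be the resulting value function and objective, and set $\tilde q_\theta(s,a)=\mathbb E[R_1+\gamma_1\tilde v_\theta(S_1)\mid S_0=s,A_0=a]$.

**Theorem 4 (Regularized Objectives).** *Let Assumptions 1–3 hold. Suppose that, for each $\theta$, the functions $\Omega(\cdot\,;\theta)$ and $\nabla\Omega(\cdot\,;\theta)$ are bounded and $\Omega(s;\theta+h)=\Omega(s;\theta)+h^\top\nabla\Omega(s;\theta)+o(|h|)$. Then $\tilde J_\mu$ is differentiable and*

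$$
\nabla\tilde J_\mu(\theta)=\int m(s)\,\tilde g(s)\,ds,
\qquad
\tilde g(s)=\int\nabla\pi(a|s;\theta)\,\tilde q_\theta(s,a)\,da+\tau\nabla\Omega(s;\theta).
$$

**Proof.** The regularized Bellman operator is $\tilde T_\theta f=T_\theta f+\tau\Omega(\cdot\,;\theta)$. Its linear part is still $P_\theta$, so (1) holds for $\tilde T_\theta$ and $\tilde v_\theta$. Adding the expansions of $\pi$ and $\Omega$ gives $\tilde T_{\theta+h}\tilde v_\theta=\tilde v_\theta+h^\top\tilde g+o(|h|)$. Thus (3) holds, and the rest of the proof of Theorem 2 applies unchanged. ∎

On finite spaces with positive action probabilities, the entropy $\Omega=-\sum_a\pi\log\pi$ meets these conditions. Since $\sum_a\nabla\pi=0$, we obtain

$$
\tilde g(s)=\sum_a\nabla\pi(a|s;\theta)\,\big[\tilde q_\theta(s,a)-\tau\log\pi(a|s;\theta)\big].
$$

## 5. Conclusion

In this paper we derived the off-policy policy gradient theorem from the principle behind policy improvement. To first order, changing the policy has the same effect as paying the old policy a bonus, and the emphatic weighting converts that bonus into a change in the objective. One Bellman backup verifies this from each side, with no prior knowledge of how the values or the weightings depend on the policy.

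## Appendix A. Checking the Assumptions

For finite spaces, Graves et al. (2023) use a differentiable policy and the inverse of $I-P_\theta$. For continuous spaces, their Appendix A.1 asks for compact state and action sets, continuity of the model, the policy and their derivatives, and an inverse kernel for $I-P_\theta$.

**Assumption 1.** Rewards are bounded in both settings. Integrability of $d_\mu i$ is automatic for finite spaces. It is implicit for continuous ones, since without it the objective is infinite already for $r\equiv1$. It holds for every bounded interest and for the episodic choice $i=d_0/d_\mu$, where $d_0$ is the start distribution.

**Assumption 2.** Applying the inverse to the constant function $1$ gives a solution of $u=1+P_\theta u$. In the finite case $u$ is bounded. In the continuous case, we take the existence of the inverse kernel to include that $u$ is integrable. Then $u$ is bounded, because the kernel $P_\theta(s,s')$ is bounded. In both cases, for every $N$,

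$$
\sum_{t<N}P_\theta^t1=u-P_\theta^Nu\le2\|u\| .
$$

It is enough to have this assumption at the parameter where the gradient is taken. Indeed, $P_\theta L_\theta=L_\theta-1$, so the second estimate in (3) gives $P_{\theta+h}L_\theta\le L_\theta-\tfrac12$ for small $h$. Telescoping gives $L_{\theta+h}\le2L_\theta$, so the objective is defined and (1) holds near $\theta$.

**Assumption 3.** For finite spaces, this is the definition of differentiability. In the compact setting, $\nabla\pi$ is bounded and uniformly continuous on $\mathcal S\times\mathcal A\times B$ for any closed ball $B$ around $\theta$. By the mean value theorem, the first-order remainder is $o(|h|)$ uniformly in $(s,a)$. Integrating over $\mathcal A$, which is finite or has finite volume, gives the assumption.

## Appendix B. Proof of Theorem 3

**Proof.** Fix $\theta$ and recall that

$$
q_\theta(s,a)=\int\mathrm P(s'|s,a)\,\big[r(s,a,s')+\gamma(s,a,s')\,v_\theta(s')\big]\,ds' .
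$$

The derivative of the integrand in $a$ is bounded and is continuous in $(s,a)$, and $\mathcal S$ has finite volume. Hence $\partial q_\theta/\partial a$ exists and is jointly continuous.

It follows that $T_{\theta+h}v_\theta(s)=q_\theta(s,\pi(s;\theta+h))$ has a gradient in $h$ that is jointly continuous in $(s,h)$. At $h=0$ this gradient is the bounded function

$$
g(s)=\nabla\pi(s;\theta)\,\frac{\partial q_\theta(s,a)}{\partial a}\bigg|_{a=\pi(s;\theta)} .
$$

Compactness of $\mathcal S$ and the mean value theorem give the first estimate in (3).

The kernel is now $P_\theta(s,s')=\mathrm P(s'|s,\pi(s;\theta))\,\gamma(s,\pi(s;\theta),s')$, which is jointly continuous in $(s,s',\theta)$. Thus $P_{\theta+h}(s,s')\to P_\theta(s,s')$ uniformly on $\mathcal S\times\mathcal S$, which gives the second estimate in (3). The rest of the proof of Theorem 2 applies unchanged. ∎
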